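\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{remark}{Remark}[theorem]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\sgn}{sgn}

\title{A Round Hierarchy for Iterative Magnitude Pruning of\\ Sparse Random Features with Random Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

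\begin{document}
\maketitle

\begin{abstract}
Iterative magnitude pruning (IMP) alternates between fitting a model and deleting its small coefficients. On sparse random feature models it selects variables well in experiments, but the accompanying theory concerns basis pursuit and does not say what the repeated refitting achieves. We determine the worst-case number of rounds in the following setting. Inputs are uniform on $[-1,1]^d$ and $d\to\infty$. Each set of $q$ variables carries a fixed number of complex Fourier features of bounded frequency, multiplied by gains $|1+\sigma\zeta|$ with independent standard Gaussian $\zeta$. The target is a fixed sum of bounded $q$-variable terms, each with a nonzero $q$-way interaction.

For every $\sigma\in[0,1]$ and $(\log d)^{40q}\le m\le d^{1/10}$ samples, at most $q$ rounds of minimum-norm fitting and thresholding recover the relevant variables. The resulting error is asymptotically no larger than that of an oracle that knows the interacting groups. For every $\sigma\in(0,1]$, we give targets on which $q-1$ rounds learn almost nothing from up to $d^{\alpha}$ samples, for a constant $\alpha>0$. This holds for all thresholds and ridge parameters, even ones chosen with hindsight. The lower bound for $\sigma=0$ remains open.
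\end{abstract}

\section{Introduction}\label{sec:intro}
Many functions of a large number $d$ of variables are sums of terms that involve only $q\ll d$ variables each. Sparse random feature models exploit this structure by attaching a few random features \citep{rahimi2007} to every set of $q$ variables \citep{hashemi2021}. The resulting dictionary has order $d^q$ columns. Almost all of them are useless for a given target, so learning from few samples requires selecting the right ones.

The SHRIMP method of \citet{xie2021} makes this selection by iterative magnitude pruning, the procedure behind the lottery ticket hypothesis \citep{han2015,frankle2019}. It computes the minimum $\ell_2$-norm interpolant, deletes the columns with small coefficients, and repeats on the same data. In their experiments it finds the relevant variables and often improves on the unpruned model by orders of magnitude. Their generalization theorem, however, is about thresholded basis pursuit, and they leave bounds for the pruned model as future work.

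Two questions follow. Does pruning a minimum-norm interpolant find the interactions when there are far fewer samples than variables? If so, is iteration needed, or would one well-chosen cut do as well? The main obstacle in both is that the columns surviving a round were selected using the very labels that the next round interpolates.

We answer these questions for uniform inputs and bounded frequencies, with the target and the number of features per group fixed as $d\to\infty$. Each feature may carry a random gain of spread $\sigma$, where $\sigma=0$ gives the usual Fourier features. We prove the following.
\begin{enumerate}
\item \textbf{$q$ rounds suffice.} Suppose that every term of the target has a nonzero $q$-way interaction. The terms may overlap and need not be smooth, and the labels may contain bounded noise. With $(\log d)^{40q}$ samples, at most $q$ rounds remove every irrelevant variable and keep every feature on the true groups (Theorem~\ref{thm:upper}). The rule is to keep the coefficients within a factor $\log d$ of the largest. It uses no ridge and no sample splitting, and it allows $\sigma=0$.

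\item \textbf{$q-1$ rounds do not.} For each fixed $\sigma\in(0,1]$, there are explicit targets in the same class on which every run with at most $q-1$ rounds fails unless the sample size exceeds a fixed power of $d$ (Theorem~\ref{thm:lower}). The thresholds and ridge parameters may depend on the data and on the target.

\item \textbf{A strict hierarchy.} Consequently, for $\sigma>0$ and every $q$, there is a problem on which the $q$th round lowers the sample size needed from $d^{\Omega(1)}$ to polylogarithmic in $d$ (Corollary~\ref{cor:hierarchy}). The case $q=1$ separates pruned from unpruned models, and $q=2$ separates iterative from one-shot pruning.
\end{enumerate}

\subsection{Related Work}
\textbf{Sparse Random Features and Variable Selection.} \citet{hashemi2021} analyze basis pursuit on sparse random features, and \citet{saha2022} study a hard thresholding method with a ridge penalty. \citet{potts2024} select terms of the analysis of variance (ANOVA) decomposition before running SHRIMP. In linear models, \citet{wang2016} screen variables by one minimum-norm fit, and \citet{fan2008} proposed iterating a screening step. Sequentially thresholded least squares is analyzed by \citet{zhang2019} for matrices of full column rank.

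The closest multi-round guarantee we know is that of \citet{zhu2025}. Their iteratively reweighted kernel machine (IRKM) learns sparse polynomials on the hypercube from $d^{k-1+\epsilon}$ samples, where $k$ is the leap complexity of the target. It uses derivatives of the predictor and fresh data in each round. Our sample size is polylogarithmic whatever the leap, but unlike IRKM our procedure stores order $d^q$ features. Table~\ref{tab:comp} compares the settings.

\textbf{Lottery Tickets and the Role of Iteration.} \citet{elesedy2020} prove support recovery for IMP in linear models under a condition that makes the signal orthogonal to the null space of the design. The first noiseless fit is then already exact. \citet{vural2024} show that pruning by gradient magnitude improves the sample complexity of sparse index models, and \citet{koyuncu2026} analyzes one-shot magnitude pruning without retraining. The benefit of iteration has been attributed to the avoidance of layer collapse \citep{tanaka2020} and to the geometry of the loss \citep{paul2023}. We are not aware of an earlier sample complexity separation between $r$ and $r+1$ rounds of magnitude pruning for every $r$.

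\textbf{Borrowed Ideas.} The high-order part of a kernel is known to act as a ridge in high dimension \citep{liang2020,ghorbani2021}. Our upper bound shows that this persists under data-dependent pruning. Our lower bound controls data reuse through a short list of possible outcomes, in the spirit of the description-length arguments of \citet{dwork2015}.

\begin{table}[ht]
\centering\small
\caption{Settings of the closest theoretical results.}\label{tab:comp}
\begin{tabular}{llll}
\toprule
Work & Procedure analyzed & Target & Data\\
\midrule
\citet{xie2021} & thresholded basis pursuit & low-order function & one fit\\
\citet{elesedy2020} & IMP & sparse, orthogonal to null space & reused\\
\citet{zhu2025} & kernel reweighting & sparse polynomial & fresh each round\\
This paper & IMP & non-degenerate order-$q$ function & reused\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Notation}
There are $m$ samples and $N$ features. The input matrix is $X$, and $X_U$ consists of its columns in $U\subseteq[d]$. We write $A^*$ for the adjoint and $A^\dagger$ for the pseudoinverse. The symbol $\|\cdot\|$ denotes the Euclidean norm, the operator norm, or the $L^2$ norm under the input law. Only $d$ and $m$ vary, and the constants $c,C>0$ may depend on everything else. ``With high probability'' (w.h.p.) means with probability tending to one as $d\to\infty$.

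\section{Preliminaries}\label{sec:prelim}
We observe $y_i=f(x_i)+e_i$ for $i\in[m]$. The $x_i$ are i.i.d.\ uniform on $[-1,1]^d$. The $e_i$ are i.i.d., bounded, centered and independent of the inputs, and they may be zero.

Every $f\in L^2$ has an orthogonal ANOVA decomposition $f=\sum_{T\subseteq[d]}f_T$, where $f_T$ depends only on $x_T$ and integrates to zero in each of these variables. It satisfies $\E[f\mid x_U]=\sum_{T\subseteq U}f_T$.

\begin{definition}[\textbf{Non-degenerate Order-$q$ Function}]\label{def:target}
Let $S_1,\dots,S_K$ be distinct, possibly overlapping, sets of $q$ variables. A real function $f$ is a non-degenerate order-$q$ function on these sets if it is a sum of bounded measurable functions of $x_{S_1},\dots,x_{S_K}$, and $f_{S_k}\ne0$ for every $k$. Its set of relevant variables is $V=S_1\cup\dots\cup S_K$.
\end{definition}

The condition says that no term can be written as a sum of functions of fewer variables. A similar assumption is made by \citet{tyagi2018}. The lower-order components inside each $S_k$ are unrestricted.

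\begin{definition}[\textbf{$q$-sparse Features with Gains}]\label{def:features}
Fix $n\ge1$, $\sigma\in[0,1]$, and a probability density $\rho$ on $[-\Omega,\Omega]$ that is bounded above and below by positive constants. Assign $n$ features to every $q$-subset of $[d]$, so that $N=n\binom dq$. Feature $j$, with support $T_j$, is
\[
\phi_j(x)=\xi_j\exp\big(\ii\langle\omega_j,x_{T_j}\rangle\big),\qquad \omega_j\sim\rho^{\otimes q},\quad \xi_j=|1+\sigma\zeta_j|,\quad \zeta_j\sim N(0,1).
\]
All draws are independent of each other and of the data.
\end{definition}

For $\sigma=0$ this is the construction of \citet{hashemi2021} and \citet{xie2021} with a bounded frequency law. Gains change the limiting kernel only by a constant factor.

\section{Iterative Magnitude Pruning with a General Schedule}\label{sec:alg}
To count rounds fairly, we let the procedure remove any number of features in a round and use any ridge parameter.

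\begin{algorithm}[ht]
\caption{Magnitude pruning with $r$ rounds}\label{alg:imp}
\begin{algorithmic}[1]
\State \textbf{Input:} data $(X,y)$, thresholds $\tau_0,\dots,\tau_{r-1}\ge0$, ridge parameters $\kappa_0,\dots,\kappa_r\ge0$.
\State \textbf{Stage I.} Draw the features, form $A=(\phi_j(x_i))\in\CC^{m\times N}$, and set $\cP_0=[N]$.
\State \textbf{Stage II.}
\For{$t=0,\dots,r$}
\State Fit $\mathbf c_t=A_{\cP_t}^*\lambda_t$, where $\lambda_t=(A_{\cP_t}A_{\cP_t}^*+\kappa_tI)^\dagger y$.
\State If $t<r$, set $\cP_{t+1}=\{j\in\cP_t:|\mathbf c_{t,j}|\ge\tau_t\}$.
\EndFor
\State \textbf{Output:} $\hat f_r=\sum_{j\in\cP_r}\mathbf c_{r,j}\phi_j$.
\end{algorithmic}
\end{algorithm}

When $\kappa_t=0$ the fit is $A_{\cP_t}^\dagger y$. SHRIMP takes $\kappa_t=0$ and lets $\tau_t$ be a fixed quantile of the current magnitudes. The unpruned model is $r=0$, and one-shot pruning followed by retraining is $r=1$.

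\textbf{Computational Cost.} Each fit takes $O(Nm^2+m^3)$ operations. With $q$ rounds and polylogarithmic $m$, the total is nearly linear in the size of the dictionary.

\textbf{Connection to Neural Network Pruning.} The model is a two-layer network with a frozen, sparsely connected first layer. Algorithm~\ref{alg:imp} prunes its neurons by their output weights, and $\cP_r$ is the resulting ticket.

\section{Theoretical Analysis}\label{sec:theory}
We first describe what each round does, and then show that the number of rounds cannot be reduced. All proofs are in the appendix.

Call $T_j\cap V$ the \emph{type} of feature $j$. There are order $d^{q-|U|}$ features of type $U$, so the smallest surviving types dominate the Gram matrix. The interpolant fits the components that these types can see and spreads the weight over their many features. Those features then have small coefficients and are deleted, which exposes the next level. The following recursion records this process.

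\begin{definition}[\textbf{Peeling Sequence}]\label{def:peel}
Let $\cA_0=\{U\subseteq V:|U|\le q\}$. Given $\cA_t$, let $\cD_t$ consist of its members of smallest size. If that size is $q$, stop and put $r_*=t$. Otherwise put
\[
h_t=f-\sum_{T:\ T\subseteq U\text{ for some }U\in\cD_t}f_T,\qquad
\cA_{t+1}=\{U\in\cA_t:\E[h_t\mid x_U]\ne0\}.
\]
\end{definition}

For non-degenerate $f$, every $S_k$ belongs to every $\cA_t$. No member of $\cD_t$ belongs to $\cA_{t+1}$, so the smallest size increases at each step and $r_*\le q$.

\begin{theorem}[\textbf{$q$ Rounds Suffice}]\label{thm:upper}
In the setting of Section~\ref{sec:prelim}, fix a non-degenerate order-$q$ function $f$, $n\ge1$ and $\sigma\in[0,1]$. Let $(\log d)^{40q}\le m\le d^{1/10}$, and run Algorithm~\ref{alg:imp} with
\[
\kappa_t=0,\qquad \tau_t=\|\mathbf c_t\|_\infty/\log d .
\]
Then w.h.p.\ $r_*$ is the first $t$ with $|\cP_t|\le m$, and
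\[
\{j:T_j\in\{S_1,\dots,S_K\}\}\ \subseteq\ \cP_{r_*}\ \subseteq\ \{j:T_j\subseteq V\}.
\]
Moreover,
\[
\|\hat f_{r_*}-f\|\le \mathrm{err}_n+O_{\PP}(m^{-1/2}),
\]
where $\mathrm{err}_n$ is the distance from $f$ to the span of the $nK$ features on $S_1,\dots,S_K$. The law of $\mathrm{err}_n$ does not depend on $d$, and $\mathrm{err}_n\to0$ in probability as $n\to\infty$.
\end{theorem}

\begin{remark}
The ticket uses exactly the variables in $V$ and has at most $n\binom{|V|}{q}$ neurons. For the benchmark $(2x_1-1)(2x_2-1)$ used by \citet{xie2021}, the first round removes the features that involve neither $x_1$ nor $x_2$. The second removes those that involve only one of them.
\end{remark}

For the lower bound we use a target with a component at every level.

\begin{definition}[\textbf{Ladder Function}]\label{def:ladder}
Let $K\ge q$, and let $S_1,\dots,S_K$ be disjoint $q$-sets. Choose $U_k\subseteq S_k$ of size $\min(k,q)$ and a variable $l_k\in U_k$. With $\chi_U(x)=\prod_{l\in U}\sgn x_l$, put
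\[
g_k(x)=\begin{cases}\chi_{U_k}(x),&|x_{l_k}|\le1/2,\\ \chi_{S_k}(x),&|x_{l_k}|>1/2,\end{cases}
\qquad f=\frac1K\sum_{k=1}^Kg_k .
\]
\end{definition}

The nonzero ANOVA components of $g_k$ are those on $U_k$ and $S_k$. Hence $f$ is non-degenerate of order $q$, and Theorem~\ref{thm:upper} applies to it.

\begin{theorem}[\textbf{$q-1$ Rounds Fail}]\label{thm:lower}
In the setting of Section~\ref{sec:prelim}, fix $\sigma\in(0,1]$. There is $\alpha_0=\alpha_0(q,\rho,\sigma)>0$ with the following property. Fix $n\ge1$, $K\ge q$ and $\delta\in(0,1/2)$. Let $f$ be the ladder function, let the labels be noiseless, and suppose that
\[
m\le d^{\alpha},\qquad \alpha=\alpha_0/\log(2nK/\delta).
\]
Then with probability at least $1-\delta-o(1)$, simultaneously for all $r\le q-1$, all thresholds and all ridge parameters,
\[
\|\hat f_r-f\|^2\ge\Big(1-\frac{q-1}{K}-o(1)\Big)\|f\|^2 .
\]
\end{theorem}

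Because the bound is simultaneous, it covers fixed pruning rates, schedules selected by validation, and schedules chosen with knowledge of $f$.

\begin{corollary}[\textbf{Round Hierarchy}]\label{cor:hierarchy}
In the setting of Section~\ref{sec:prelim}, fix $q\ge1$, $\sigma\in(0,1]$ and $\epsilon\in(0,1/2)$. There are an order-$q$ function $f$, an integer $n$ and $\alpha>0$ such that, for noiseless labels, large $d$ and $(\log d)^{40q}\le m\le d^\alpha$, the following holds with probability at least $1-\epsilon$. The rule of Theorem~\ref{thm:upper} attains squared error at most $\epsilon\|f\|^2$ in $q$ rounds, and every run with fewer rounds has squared error at least $(1-\epsilon)\|f\|^2$.
\end{corollary}

\textbf{Further Discussion.} The proof of Theorem~\ref{thm:lower} shows that a run which keeps any feature on $S_q,\dots,S_K$ must keep at least $d^{q-t-1/4}$ features after $t$ rounds. After $q-1$ rounds, the useful features are therefore still too outnumbered to receive any appreciable weight.

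The difficulty is that a schedule may cut at the level of sampling fluctuations. The survivors are then strongly correlated with the labels, and Definition~\ref{def:peel} no longer describes the run. We show that every such run is nevertheless close to a member of a short list, computed from the labels without looking at the variables of the higher rungs of the ladder. Those rungs are exchangeable given the list, so the run cannot favor the top rungs strongly over the next one.

\section{Discussion}\label{sec:dis}
For features with random gains, the worst-case number of rounds needed to learn non-degenerate order-$q$ functions from polylogarithmically many samples is exactly $q$. Refitting is needed because a low-order component is correlated with a very large number of features. For ladder functions, magnitudes cannot separate these from the useful features until that component has been fitted.

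The results have several limits. They are asymptotic in $d$, the exponent $40q$ is not optimized, and $\alpha_0$ is very small. Theorem~\ref{thm:upper} uses a relative threshold, so it does not cover SHRIMP at a fixed pruning rate. It also uses bounded frequencies and complex exponentials, whereas the experiments of \citet{xie2021} use Gaussian frequencies with separate sine and cosine columns. Non-degeneracy matters for this rule, because a low-order term outside every true group can be lost once it is fitted. Theorem~\ref{thm:lower} concerns Algorithm~\ref{alg:imp} and not other selection methods, and its proof uses $\sigma>0$ in Lemmas~\ref{lem:boundary} and~\ref{lem:rung}. Removing that assumption, and finding the exact sample exponent for each $r<q$, are open problems.

\appendix
\section*{Appendix}
\begin{itemize}
\item Appendix~\ref{app:setup}: Common Setup
\item Appendix~\ref{app:upper}: Proof of Theorem~\ref{thm:upper}
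\item Appendix~\ref{app:lower}: Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:hierarchy}
\end{itemize}

\section{Common Setup}\label{app:setup}
After rescaling we may assume $|y_i|\le1$. Write the $j$th column of $A$ as $a_j=\xi_ju_j$, where $u_j$ has entries of modulus one. Put $G(\cP)=\sum_{j\in\cP}a_ja_j^*$, and note that $\mathbf c_{t,j}=a_j^*\lambda_t$.

Choose $\Gamma=C\sqrt{\log d}$ so that $\E[\xi^2;\xi>\Gamma]\le1/d$ and w.h.p.\ $\max_j\xi_j\le\Gamma$. Deterministic estimates below are made on this event, where $\|a_j\|\le\Gamma\sqrt m$.

The variables in $T_j\setminus V$ are the \emph{free variables} of feature $j$. We list the coordinates of $\omega_j$ with those in the type first. Given $X_V$, the triples $(\omega_j,\xi_j,u_j)$ of a given type then have a common law. A \emph{fresh feature} of that type is an independent draw from this law.

\begin{lemma}[\textbf{Averaging over a Type}]\label{lem:avg}
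Let $U\subseteq V$ with $|U|<q$. Condition on $X_V$, and let $\Psi$ be a fixed complex function with $|\Psi|\le1$. The average of $\Psi(\omega_j,\xi_j,u_j)$ over the features of type $U$ is within $d^{-1/3}$ of its mean, except with probability $4\exp(-cd^{1/3})$.
\end{lemma}
\begin{proof}
Features with disjoint sets of free variables are conditionally i.i.d. By symmetry, the full average is the mean of the averages over all such families of size $\lfloor(d-|V|)/q\rfloor$. By Jensen's inequality, the moment generating functions of its real and imaginary parts are at most those for one family. Hoeffding's bound now applies, as in \citet[Section~5]{hoeffding1963}.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
For $t<r_*$ and a feature $j$ of type $U$, define its population score by
\[
b_t(j)=\E_x\big[\overline{\phi_j(x)}\,h_t(x)\big]=\xi_jF_{U,t}(\omega_j).
\]
Here $F_{U,t}(\omega)$ is the Fourier transform of $\E[h_t\mid x_U]$ at $\omega_U$, multiplied by
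\[
\psi(\omega)=\prod_{l\text{ free}}\sinc\omega_l,\qquad \sinc s=\frac{\sin s}{s}.
\]
It is entire, and it vanishes identically exactly when $\E[h_t\mid x_U]=0$. Otherwise $b_t(j)\neq0$ almost surely.

\begin{lemma}[\textbf{Thin Level Sets}]\label{lem:level}
Let $F\not\equiv0$ be entire on $\CC^q$. For all sufficiently small $\theta>0$ and all $0<\epsilon\le\theta/8$,
\[
\PP\big(\big|\xi|F(\omega)|-\theta\big|\le\epsilon\big)\le C\epsilon/\theta^3 .
\]
\end{lemma}
\begin{proof}
If $\sigma>0$, then $\log\xi$ has a bounded density, and conditioning on $\omega$ gives the bound $C\epsilon/\theta$.

Let $\sigma=0$ and put $p=|F|^2$ on $\mathbb R^q$. The gradient inequality of \citet{loj1965} states that, near any zero of a real-analytic function $p$, one has $|\nabla p|\ge c|p|^\beta$ for some $\beta<1$. By compactness, $|\nabla p|\ge p$ at all points of $[-\Omega,\Omega]^q$ where $p$ is small enough. On the event in question, $|p-\theta^2|\le3\epsilon\theta$, and hence $|\nabla p|\ge\theta^2/2$.

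Partition $[-\Omega,\Omega]^q$ into cubes whose side is a small constant times $\theta^2$. The Hessian of $p$ is bounded. So on each cube that meets the event, one partial derivative has modulus at least $c\theta^2$ throughout. The event therefore occupies a fraction at most $C\epsilon\theta/\theta^4$ of that cube.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put
\[
\epsilon_t=m^{-1/2+t/(4q)},\qquad D=\lceil2\log m/\log\log m\rceil .
\]
Then $\epsilon_t\le(\log d)^{-10}$ for $t\le q$. Also $C^D=m^{o(1)}$ and $D!=m^{2-o(1)}$. Thus, for $\omega\in[-\Omega,\Omega]^U$, the function $e^{\ii\langle\omega,x_U\rangle}$ is uniformly within $m^{-2+o(1)}$ of its Taylor polynomial of order $D$. This polynomial has degree at most $D$ in each of $\omega$ and $x_U$.

Call the $nK$ features on $S_1,\dots,S_K$ \emph{true}. Their scores are almost surely nonzero, with laws independent of $d$. So w.h.p.\ $|b_t(j)|\ge(\log d)^{-1/4}$ for all true $j$ and all $t<r_*$.

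We prove by induction on $t<r_*$ that w.h.p.\ there is a positive multiple $\nu_t$ of $\lambda_t$ such that
\begin{equation}\label{eq:score}
\max_{j\in[N]}\big|a_j^*\nu_t/m-b_t(j)\big|\le\epsilon_{t+1}.
\end{equation}
If \eqref{eq:score} holds and $\cP_t$ contains the true features, then the threshold in these units satisfies
\begin{equation}\label{eq:theta}
(\log d)^{-2}\le\theta_t:=\frac{\max_{j\in\cP_t}|a_j^*\nu_t/m|}{\log d}\le(\log d)^{-1/3}.
\end{equation}
In that case $\cP_{t+1}$ also contains the true features. We may therefore assume \eqref{eq:score} and \eqref{eq:theta} for all rounds $s<t$, and it remains to prove \eqref{eq:score} for round $t$.

\medskip\noindent\textbf{Step 1: The Gram matrix of the survivors.}
Round each $\theta_s$ to the nearest multiple $\theta_s'$ of $\epsilon_t$, and put
\[
\cP^\pm=\{j:|b_s(j)|\ge\theta_s'\mp2\epsilon_t\text{ for all }s<t\}.
\]
Then $\cP^-\subseteq\cP_t\subseteq\cP^+$, and every feature of $\cP^+$ has its type in $\cA_t$.

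For a type $U\in\cD_t$, membership in $\cP^\pm$ is an event $E_U^\pm$ that concerns only $(\omega,\xi)$. All probabilities and expectations involving these events treat the $\theta'_s$ as fixed. Since $F_{U,s}\not\equiv0$ for $s<t$, \eqref{eq:theta} and Lemma~\ref{lem:level} give
\begin{equation}\label{eq:amb}
\PP(E_U^-)=1-o(1),\qquad \sum_{U\in\cD_t}\E[\xi^2;E_U^+\setminus E_U^-]\le\eta:=C\epsilon_t(\log d)^7 .
\end{equation}
Let $v_U(\omega)=\psi(\omega)\,(e^{\ii\langle\omega_U,x_{i,U}\rangle})_{i\le m}$. Averaging a fresh feature of type $U$ over its free variables gives
\[
\E[uu^*\mid X_V,\omega]=v_Uv_U^*+(1-\psi^2)I .
\]
Accordingly, define
\[
Q^\pm=\sum_{U\in\cD_t}\E[\xi^2v_Uv_U^*;E_U^\pm\mid X_V],\qquad g^\pm=\sum_{U\in\cD_t}\E[\xi^2(1-\psi^2);E_U^\pm].
\]
The types in $\cD_t$ have at least one free variable. So \eqref{eq:amb} gives $c\le g^-\le C$ and $g^+-g^-\le\eta$.

Let $Z\ge cd$ be the number of features of any one type in $\cD_t$. The other types in $\cA_t$ have $O(Z/d)$ features in total. Apply Lemma~\ref{lem:avg} to each matrix entry, with $\xi$ truncated at $\Gamma$, and take a union bound over the at most $m^q$ choices of $(\theta'_s)$. Since $m\Gamma^2d^{-1/3}=o(1/m)$, w.h.p.
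\[
G(\cP^\pm)/Z=Q^\pm+g^\pm I+O(1/m)
\]
in operator norm. With $g=g^-$ and $\Delta=G(\cP_t\setminus\cP^-)/Z$, we obtain
\begin{equation}\label{eq:H}
H:=G(\cP_t)/Z=Q^-+gI+\Delta+O(1/m),\qquad 0\preceq\Delta\preceq Q^+-Q^-+C\eta I .
\end{equation}
In particular $H\succeq gI/2$. Taking traces shows that $|\cP_t|\ge cd/\Gamma^2>m$. Set $\nu=\nu_t=gH^{-1}y$, so that $\|\nu\|\le2\sqrt m$.

\medskip\noindent\textbf{Step 2: The dominant types are fitted.}
For $U\in\cD_t$, let $\Phi_U(\omega_U)=\frac1m\sum_ie^{-\ii\langle\omega_U,x_{i,U}\rangle}\nu_i$. By \eqref{eq:H}, $\nu^*Q^-\nu\le g\nu^*y+C\le Cm$. Hence
\[
\E_{\omega,\xi}\big[\xi^2\psi^2|\Phi_U|^2;E_U^-\big]\le C/m .
\]
With probability bounded below, $E_U^-$ holds and $\xi|\psi|\ge c$. By Markov's inequality, $|\Phi_U|\le Cm^{-1/2}$ on a subset of $[-\Omega,\Omega]^U$ of measure at least $c$.

The Remez inequality of \citet{brudnyi1973} states that a real polynomial $p$ of degree at most $D$ satisfies
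\[
\sup_{\mathcal B}|p|\le(4k|\mathcal B|/|E|)^D\sup_E|p|
\]
for every convex body $\mathcal B\subset\mathbb R^k$ and every $E\subseteq\mathcal B$ of positive measure. Apply it to the real and imaginary parts of the Taylor polynomial of $\Phi_U$. This gives
\begin{equation}\label{eq:fitted}
\sup_{[-\Omega,\Omega]^U}|\Phi_U|\le m^{-1/2+o(1)}\qquad(U\in\cD_t).
\end{equation}
For $U=\emptyset$, the function $\Phi_U$ is constant and \eqref{eq:fitted} is immediate.

\medskip\noindent\textbf{Step 3: The remaining directions are unchanged.}
Let $\mathcal E$ be the sum over $U\in\cD_t$ of the spaces of polynomials in $x_U$ of degree at most $D$. Let $\Pi$ be the orthogonal projection of $\CC^m$ onto the evaluations of $\mathcal E$ at the samples, and let $\Pi^\perp=I-\Pi$.

Taylor approximation gives $\|\Pi^\perp Q^\pm\|\le m^{-1+o(1)}$. By \eqref{eq:H}, it follows that $\Pi^\perp\Delta\Pi^\perp\preceq C\eta I$. By \eqref{eq:amb}, \eqref{eq:H} and \eqref{eq:fitted}, we also have $\nu^*\Delta\nu\le\eta m^{1+o(1)}$. Therefore
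\[
\|\Pi^\perp\Delta\nu\|\le\|\Pi^\perp\Delta^{1/2}\|\,\|\Delta^{1/2}\nu\|\le\eta m^{1/2+o(1)} .
\]
Applying $\Pi^\perp$ to the identity $H\nu=gy$ yields
\begin{equation}\label{eq:unfitted}
\|\Pi^\perp(\nu-y)\|\le\eta m^{1/2+o(1)} .
\end{equation}

\medskip\noindent\textbf{Step 4: All scores.}
Write $e^{\ii\langle\omega_j,x_{T_j}\rangle}=p_j+w_j$, where $p_j$ collects the ANOVA components on subsets of members of $\cD_t$. We use the same letters for the vectors of sample values. The component on $T\subseteq T_j$ is
\[
\prod_{l\in T}\big(e^{\ii\omega_{j,l}x_l}-\sinc\omega_{j,l}\big)\prod_{l\in T_j\setminus T}\sinc\omega_{j,l}.
\]
Expanding these products expresses $p_j$ through a bounded number of the exponentials in \eqref{eq:fitted}, with bounded coefficients. So $|p_j^*\nu|/m\le m^{-1/2+o(1)}$.

The function $w_j$ is bounded and orthogonal to $\mathcal E$, and $\xi_j\E_x[\overline{w_j}f]=b_t(j)$. The space $\mathcal E$ has an orthonormal basis of tensor Legendre polynomials, whose number and sup norms are $m^{o(1)}$. By Hoeffding's inequality, the empirical Gram matrix of this basis is w.h.p.\ at least $I/2$. The same inequality, conditional on the frequencies and with a union bound over $j$, then gives w.h.p.
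\[
\big|w_j^*y/m-\E_x[\overline{w_j}f]\big|\le C\sqrt{\frac{\log d}m},\qquad \|\Pi w_j\|\le m^{o(1)}\sqrt{\log d}\qquad(j\in[N]).
\]
Now use the decomposition
\[
w_j^*\nu=w_j^*y+w_j^*\Pi^\perp(\nu-y)+(\Pi w_j)^*(\nu-y).
\]
With \eqref{eq:unfitted}, it bounds the left side of \eqref{eq:score} by
\[
\Gamma m^{o(1)}\Big(\eta+\sqrt{\tfrac{\log d}{m}}\Big)\le\epsilon_t(\log d)^8m^{o(1)}\le\epsilon_tm^{1/(5q)+o(1)}\le\epsilon_{t+1}.
\]
This completes the induction.

\medskip\noindent\textbf{Step 5: The final fit.}
A feature whose type is not in $\cA_{r_*}$ has $b_s(j)=0$ for some $s<r_*$. It is removed because $\epsilon_{s+1}<\theta_s$. Every type in $\cA_{r_*}$ has size $q$, so the two inclusions for $\cP_{r_*}$ follow. Together with Step~1, they identify $r_*$ as the first $t$ with $|\cP_t|\le m$.

The features supported in $V$ form a fixed finite family whose law does not depend on $d$. They are almost surely linearly independent in $L^2$. Their empirical Gram matrix and their empirical correlations with $y$ converge at rate $O_\PP(m^{-1/2})$. So, for all subfamilies at once, least squares is within $O_\PP(m^{-1/2})$ of the $L^2$ projection of $f$. This gives the error bound.

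Finally, an infinite i.i.d.\ sequence of frequencies is almost surely dense in $[-\Omega,\Omega]^q$. A function in $L^2([-1,1]^q)$ that is orthogonal to the corresponding exponentials has an entire Fourier transform vanishing on that cube, so it is zero. Hence $\mathrm{err}_n\to0$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:hierarchy}}\label{app:lower}
Throughout, $f$ is the ladder function and $\sigma>0$. Call a feature a \emph{top feature} if its support is one of $S_q,\dots,S_K$. With probability at least $1-\delta$, every top feature has gain at most $\xi_*$, where $\xi_*^2=8\log(2nK/\delta)$. Every other event used below holds w.h.p.

We need three elementary properties of the law of $\xi=|1+\sigma\zeta|$, with constants depending only on $\sigma$. Its density is bounded above and below on $[0,1]$. Its hazard rate at $s\geq0$ is at most $C(1+s)$. Its tail satisfies $\PP(\xi\ge s)\ge e^{-C_*s^2}$ for $s\ge1$.

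Fix the scales
\[
B=100q,\qquad M_k=d^{\alpha(25B)^k}\quad(0\le k\le q),\qquad\Lambda=M_q^{\,q}.
\]
Take $\alpha_0$ small enough that $\Lambda\le d^{1/100}$. Below, $M$ is any one of $M_0,\dots,M_{q-1}$, and we intersect the events over these choices. For large $d$,
\[
m\le M,\qquad \Gamma\le M^{1/10},\qquad M^{25Bq}\le\Lambda .
\]

For a finite list $z=(z_s)$ of vectors in $\CC^m$, put
\[
\cP(z)=\{j\in[N]:|a_j^*z_s|\ge1\text{ for all }s\}.
\]
Scalars act on a list entrywise, and the empty list gives $[N]$. A \emph{bounded list} has at most $q$ entries, each of norm at most $M$. Fix a $(1/d)$-net $\cN$ inside the ball of radius $M$, of size $\exp(O(m\log d))$. A \emph{net list} is a bounded list with entries in $\cN$. There are $\exp(O(m\log d))$ net lists.

\subsection{Uniform Properties of Pruned Sets}

\begin{lemma}[\textbf{Thin Boundaries}]\label{lem:boundary}
W.h.p., for all bounded lists $z$ and all $\eta\in\{M^{-2},M^{-3},\dots,M^{-B}\}$,
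\[
|\cP(e^\eta z)|\le(1+M\eta)\,|\cP(e^{-\eta}z)|+d^{1/4}.
\]
\end{lemma}
\begin{proof}
Rounding $z$ to a net list $z'$ changes each $a_j^*z_s$ by at most $\Gamma\sqrt m/d\le\eta/4$. So it suffices to compare $\cP(e^{2\eta}z')$ with $\cP(e^{-2\eta}z')$.

Fix $z'$, and condition on $X$ and the frequencies. For each $j$ there is $s_j\in[0,\infty]$ such that $j\in\cP(e^{\pm2\eta}z')$ if and only if $\xi_j\ge e^{\mp2\eta}s_j$. Only indices with $s_j\le2\Gamma$ matter. For these, the bound on the hazard rate gives
\[
\PP(e^{-2\eta}s_j\le\xi_j<e^{2\eta}s_j)\le C\eta\Gamma^2\,\PP(\xi_j\ge e^{2\eta}s_j).
\]
A sum of independent indicators with mean $\mu$ lies in $[\mu/2-d^{1/5},\,2\mu+d^{1/5}]$ except with probability $2\exp(-cd^{1/5})$. Applying this to both counts gives
\[
|\cP(e^{2\eta}z')\setminus\cP(e^{-2\eta}z')|\le C\eta\Gamma^2|\cP(e^{-2\eta}z')|+Cd^{1/5}.
\]
A union bound over the net lists and $\eta$ finishes the proof.
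\end{proof}

\begin{lemma}[\textbf{Few Survivors near a Hyperplane}]\label{lem:slab}
W.h.p., for all bounded lists $z$, all unit vectors $v\in\CC^m$ and both $\gamma\in\{M^{-1},M^{-B}\}$,
\[
|\{j\in\cP(z):|a_j^*v|\le\gamma^{25}\}|\le\gamma|\cP(z)|+d^{1/4}.
\]
\end{lemma}
\begin{proof}
Let $\ell=M^{-5}$. Partition the range of each input coordinate, frequency coordinate and gain into intervals of length between $\ell/2$ and $\ell$. Condition on the intervals in which all these random variables fall. They remain independent.

Let $\tilde a_j$ be the column computed from the left endpoints of these intervals. For a net list $z'$, the set
\[
\tilde\cP=\{j:|\tilde a_j^*z'_s|\ge1-M^{-3}\text{ for all }s\}
\]
is now deterministic. If $z'$ is the rounding of $z$, then
\[
|\tilde a_j^*z_s'-a_j^*z_s|\le C\Gamma\sqrt m\,(\ell M+1/d)\le M^{-3}.
\]
Hence $\cP(z)\subseteq\tilde\cP\subseteq\cP(e^{M^{-2}}z)$. On the event of Lemma~\ref{lem:boundary},
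\begin{equation}\label{eq:tilde}
|\tilde\cP|\le2|\cP(z)|+d^{1/4}.
\end{equation}

Fix $v'\in\cN$ with $\|v'\|\ge1/2$, and choose $i$ with $|v'_i|\ge1/(2\sqrt m)$. Call $j$ \emph{bad} if $|a_j^*v'|\le2\gamma^{25}$. Fix a variable $l\in T_j$, and condition on all inputs except $x_{i,l}$. Except with probability $C\gamma^2$, both $\xi_j$ and $|\omega_{j,l}|$ are at least $\gamma^2\ell$. In that case, as $x_{i,l}$ crosses its interval, $a_j^*v'$ traces a circular arc of angle at most $1$, at speed at least $\gamma^4\ell^2/(2\sqrt m)$. So $j$ is bad with conditional probability at most
\[
C\gamma^2+C\gamma^{21}\sqrt m\,\ell^{-3}\le C\gamma^2 .
\]

The sunflower lemma \citep{erdos1960} states that any family of more than $q!(L-1)^q$ distinct $q$-sets contains $L$ sets whose pairwise intersections all equal one set, the core. Take $L=\lceil M^{B+3}\rceil$. Split $\tilde\cP$ into $n$ classes, each with distinct supports, and extract sunflowers repeatedly. At most $nq!L^q\le d^{1/8}$ features are left over.

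Given the inputs on the core, the features of one sunflower are independent, and each has a variable outside the core. So the probability that more than $\gamma L/4$ of them are bad is at most
\[
(C\gamma)^{\gamma L/4}\le2^{-M^3/4}.
\]
This allows a union bound over the sunflowers, $z'$ and $v'$. Thus w.h.p.\ every $\tilde\cP$ has at most $\gamma|\tilde\cP|/4+d^{1/8}$ bad features for every $v'$.

Rounding $v$ to $v'$ changes $a_j^*v$ by less than $\gamma^{25}$. The lemma now follows from \eqref{eq:tilde}.
\end{proof}

\subsection{Reference Runs}
Fix $t\le q-2$, and let $W=\bigcup_{k>t}S_k$. Split the features into three sets:
\begin{itemize}
\item $J_0$, whose supports avoid $W$;
\item $J_1$, whose supports meet $W$ but contain no $U_k$ with $k>t$;
\item $J_2$, whose supports contain some $U_k$ with $k>t$.
\end{itemize}
Note that $|J_2|\le Cd^{q-t-1}$. Let $\cF$ be the $\sigma$-field generated by $y$, $X_{[d]\setminus W}$, and the frequencies and gains in $J_0$.

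Flipping the sign of a variable in $U_k$ flips $g_k$. Hence $g_k$ is a uniform sign, independent of any set of variables that does not contain $U_k$. Since the $S_k$ are disjoint, we obtain two facts.
\begin{itemize}
\item[(F1)] If $T\subseteq W$ contains no $U_k$ with $k>t$, then $X_T$ is independent of $\cF$.
\item[(F2)] Given $\cF$, the rows of $X_W$ are independent. By exchangeability, $\beta_i:=\E[g_k(x_i)\mid\cF]$ is the same for all $k>t$. For such $k$ and any bounded function $p$ of $x_{S_k}$,
\[
\E[p(x_i)\mid\cF]=\E p+\beta_i\,\E[pg_k].
\]
\end{itemize}
The last identity holds because $\E[p\mid g_k]=\E p+g_k\E[pg_k]$, and $\cF$ depends on $X_{S_k}$ only through the values of $g_k$.

We now build an $\cF$-measurable family $\cL$ of net lists. Start from the empty list and apply the following operation at most $q-1$ times. Given a list $w$, choose multiples $\vartheta\in[0,1]$ and $\varrho\in[0,M]$ of $M^{-B}$, and form
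\begin{equation}\label{eq:ref}
H'=(1-\vartheta)\frac{G(\cP(w)\cap J_0)}{|\cP(w)\cap J_0|}+\vartheta I .
\end{equation}
Append to $w$ a nearest point of $\cN$ to $\varrho\,H'^{-1}y/\|H'^{-1}y\|$, whenever this is defined. Let $\cL$ contain all lists obtained in this way. There are at most $M^{2B+2}$ choices at each step. So the number of lists in $\cL$, and the total number of their entries, are at most $\Lambda$.

\begin{lemma}[\textbf{Partial Overlaps Are Rare}]\label{lem:partial}
W.h.p., $|\cP(w)\cap J_1|\le d^{-1/3}|\cP(w)|$ for all $w\in\cL$.
\end{lemma}
\begin{proof}
Split $[d]\setminus V$ into $q$ blocks of size at least $cd$. A feature in $J_1$ has at most $q-1$ variables outside $W$, so it avoids some block. Fix a block $Z$, and fix a nonempty $T\subseteq W$ with $|T|\le q$ that contains no $U_k$ with $k>t$. There are boundedly many such pairs.

Let $O=[d]\setminus(W\cup Z)$. For $T'\subseteq W\cup Z$ of size $|T|$, let $Y(T',w)$ count the features in $\cP(w)$ whose support is the union of $T'$ and a subset of $O$.

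Choose $cd$ disjoint sets $T'\subseteq Z$ of size $|T|$. For a fixed net list $w$ and given $X_O$, their counts are i.i.d. Let $k_w$ be the largest integer that such a count reaches or exceeds with probability at least $d^{-1/2}$. By Chernoff's bound, at least $c\sqrt d$ of the counts are at least $k_w$, except with probability $e^{-c\sqrt d}$. Hence w.h.p.
\[
|\cP(w)|\ge c\sqrt d\,k_w\quad\text{for every net list }w .
\]

Now let $w\in\cL$. By (F1), the law of $Y(T,w)$ given $\cF$ is the law that defines $k_w$. So $Y(T,w)>k_w$ has conditional probability less than $d^{-1/2}$. Since $\Lambda d^{-1/2}\to0$, w.h.p.\ $Y(T,w)\le Cd^{-1/2}|\cP(w)|$ for all $w\in\cL$. Sum over the pairs $(T,Z)$.
\end{proof}

\subsection{The Next Rung Survives}
Put $k=t+1<q$. For a feature of type $U_k$ with support $T$, define
\[
\mu_0(\omega)=\E_x e^{\ii\langle\omega,x_T\rangle},\qquad\mu_k(\omega)=\E_x\big[g_k(x)e^{\ii\langle\omega,x_T\rangle}\big].
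\]

\begin{lemma}[\textbf{Anti-concentration}]\label{lem:anti}
There is $b\in(0,1]$, depending only on $q$ and $\rho$, with the following property. Fix $X_V$, $v\in\CC^m$ and $s_0,s_1\in\CC$. For a fresh feature of type $U_k$, each of the inequalities
\[
\big|\overline{\mu_0(\omega)}s_0+\overline{\mu_k(\omega)}s_1\big|\ge b(|s_0|+|s_1|),\qquad|u^*v|\ge b\|v\|
\]
holds with probability at least $1-1/(4q)$.
\end{lemma}
\begin{proof}
We have $\mu_0(0)=1$ and $\mu_k(0)=0$. Also $\mu_k\not\equiv0$, because $\E[g_k\mid x_{U_k}]\ne0$. So these two analytic functions are linearly independent, and every nontrivial combination of them is nonzero almost surely. Compactness of $\{|s_0|+|s_1|=1\}$ gives the first claim.

For the second, let $\|v\|=1$ and fix one free variable $l$. Except with probability $O(b^{1/8})$, we have $|\omega_l|\ge b^{1/8}$. Conditionally on everything except the values of that variable,
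\[
u^*v=\sum_iv_i'e^{-\ii\omega_lx_{i,l}},\qquad|v_i'|=|v_i|.
\]
If some $|v_i|\ge\sqrt b$, vary only $x_{i,l}$. The sum moves around a circle of radius at least $\sqrt b$. It has modulus less than $b$ with probability $O(\sqrt b/|\omega_l|)=O(b^{3/8})$.

Otherwise all terms have modulus at most $\sqrt b$. The variance of $\cos(\omega_lx+\varphi)$ is at least $c\omega_l^4$ for every phase $\varphi$. So the real part of the sum has standard deviation at least $c\omega_l^2$. The Berry--Esseen theorem bounds the probability by $O(\sqrt b/\omega_l^2)=O(b^{1/4})$. Now take $b$ small.
\end{proof}

\begin{lemma}[\textbf{Top Features Do Not Survive Alone}]\label{lem:rung}
If $\alpha_0=\alpha_0(q,\rho,\sigma)$ is small enough, then w.h.p.\ the following holds for every $w\in\cL$. If $\cP(2w)$ contains a top feature of gain at most $\xi_*$, then
\[
|\cP(w/2)|\ge d^{\,q-t-1-1/8}.
\]
\end{lemma}
\begin{proof}
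Put $R=\sqrt{8\log\Lambda}$. For an entry $v$ of a list in $\cL$, put $\Sigma(v)=|\mathbf 1^*v|+|\beta^*v|$.

Let $u$ belong either to a top feature or to a fresh feature of type $U_k$. By (F2), its entries are independent given $\cF$ and its frequency $\omega$. Its conditional mean is $\bar u=\mu_0(\omega)\mathbf 1+\mu\beta$ for some $|\mu|\le1$, and $\mu=\mu_k(\omega)$ for the fresh feature. By Hoeffding's inequality,
\begin{equation}\label{eq:dev}
|u^*v-\bar u^*v|\le R\|v\|
\end{equation}
fails with probability at most $4e^{-R^2/4}=4\Lambda^{-2}$.

A union bound shows that w.h.p.\ \eqref{eq:dev} holds for all top features and all entries $v$. Markov's inequality and a union bound show that w.h.p., for every entry $v$, it fails with probability at most $\Lambda^{-1/2}$ over the fresh feature alone. We work on these two events.

Suppose that $\cP(2w)$ contains a top feature of gain at most $\xi_*$. Then every entry $v$ of $w$ satisfies
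\[
\Sigma(v)+R\|v\|\ge1/(2\xi_*).
\]
Consider a fresh feature of type $U_k$. If $b\Sigma(v)\ge2R\|v\|$, the first inequality of Lemma~\ref{lem:anti} and \eqref{eq:dev} give $|u^*v|\ge b\Sigma(v)/2$. Otherwise we use the second inequality, $|u^*v|\ge b\|v\|$. In either case, except with probability $1/(4q)+\Lambda^{-1/2}$,
\[
|u^*v|\ge\frac{b^2}{3R}\big(\Sigma(v)+R\|v\|\big)\ge\frac{b^2}{6R\xi_*}.
\]
With probability at least $1/2$, this holds for all entries of $w$ at once.

Independently, the gain of the fresh feature exceeds $12R\xi_*/b^2$ with probability at least
\[
\exp(-144C_*R^2\xi_*^2/b^4),\qquad\text{where } R^2\xi_*^2=64\,\alpha_0\,q(25B)^q\log d .
\]
This probability is at least $d^{-1/10}$ when $\alpha_0$ is small in terms of $q,\rho,\sigma$. So a fresh feature passes all the tests that define $\cP(w/2)$ with probability at least $d^{-1/10}/2$.

By Lemma~\ref{lem:avg} and a union bound over all net lists, the fraction of actual features of type $U_k$ that pass is w.h.p.\ within $d^{-1/3}$ of this probability. There are at least $cd^{q-k}$ features of that type, and the lemma follows.
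\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Assume that the top gains are at most $\xi_*$. Assume also that Lemmas~\ref{lem:boundary}, \ref{lem:slab}, \ref{lem:partial} and~\ref{lem:rung} hold for all $M$ and $t$. The rest of the proof is deterministic, so it applies to all schedules at once.

Fix a run with $r\le q-1$. A round with $\tau_s=0$ removes nothing and can be omitted. Put $z_s=\lambda_s/\tau_s$ for $s<r$. Then
\[
\cP_s=\cP\big((z_0,\dots,z_{s-1})\big).
\]

\medskip\noindent\textbf{Step 1: Choice of scale.}
The $q$ intervals $(M_k,M_{k+1}]$ are disjoint, so one of them contains none of the norms $\|z_s\|$. Let $M$ be its left endpoint. Each round then has either $\|z_s\|\le M$ or $\|z_s\|>M^{25B}$. In the second case, call the round \emph{idle}. Let $z^{(s)}$ be the bounded list of the non-idle vectors among $z_0,\dots,z_{s-1}$.

We have $\cP_s\subseteq\cP(z^{(s)})$. A feature removed in an idle round $s'$ satisfies $|a_j^*v|\le M^{-25B}$ for the unit vector $v=z_{s'}/\|z_{s'}\|$. So Lemma~\ref{lem:slab} with $\gamma=M^{-B}$ gives
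\[
|\cP(z^{(s)})\setminus\cP_s|\le q\big(M^{-B}|\cP(z^{(s)})|+d^{1/4}\big).
\]
Whenever $|\cP(z^{(s)})|\ge d^{3/4}$, we deduce that
\begin{equation}\label{eq:cond}
|\cP(z^{(s)})\setminus\cP_s|\le M^{1-B}|\cP_s|,\qquad G(\cP_s)\succeq\tfrac12M^{-50}|\cP_s|\,I .
\end{equation}
The second bound follows from Lemma~\ref{lem:slab} with $\gamma=1/M$. Indeed, for each unit vector $v$, at least half of the features in $\cP_s$ have $|a_j^*v|>M^{-25}$.

We prove the following statement by induction on $t\le r$:
\begin{equation}\label{eq:claim}
\text{if $\cP_t$ contains a top feature, then }|\cP_t|\ge d^{\,q-t-1/4}.
\end{equation}
It holds for $t=0$. Suppose that it holds for some $t<r$, and that $\cP_{t+1}$ contains a top feature. Then $y\ne0$. For every $s\le t$ we have $|\cP_s|\ge d^{q-t-1/4}$, so \eqref{eq:cond} holds at $s$. Take $J_0,J_1,J_2$ and $\cL$ for this $t$ and $M$.

\medskip\noindent\textbf{Step 2: The run stays close to a reference run.}
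Put $\delta_s=M^{60s-B}$. We claim that for every $s\le t+1$, some $w\in\cL$ has the same length as $z^{(s)}$ and is entrywise within $\delta_s$ of it. For $s=0$ both lists are empty. Suppose that the claim holds at some $s\le t$, with list $w$. If round $s$ is idle, keep $w$.

Otherwise write $z=z^{(s)}$ and $\eta=M\delta_s$. Corresponding inner products with any $a_j$ differ by at most $\Gamma\sqrt m\,\delta_s\le\eta/2$. Hence
\[
\cP(e^{-\eta}z)\subseteq\cP(w)\subseteq\cP(e^\eta z).
\]
By Lemma~\ref{lem:boundary}, the symmetric difference of $\cP(w)$ and $\cP(z)$ has size at most $M^2\delta_s|\cP(z)|+d^{1/4}$. Combine this with \eqref{eq:cond}, Lemma~\ref{lem:partial}, and the bound $|J_2|\le Cd^{-3/4}|\cP_s|$. We obtain
\begin{equation}\label{eq:symdiff}
\big|(\cP(w)\cap J_0)\,\triangle\,\cP_s\big|\le3M^2\delta_s|\cP_s| .
\end{equation}

The vector $z_s$ is a positive multiple of $H^{-1}y$, where
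\[
H=(1-\vartheta_s)\frac{G(\cP_s)}{|\cP_s|}+\vartheta_sI,\qquad\vartheta_s=\frac{\kappa_s}{\kappa_s+|\cP_s|}.
\]
By \eqref{eq:cond}, $H\succeq M^{-50}I/2$. In \eqref{eq:ref}, choose $\vartheta$ within $M^{-B}$ of $\vartheta_s$ and $\varrho$ within $M^{-B}$ of $\|z_s\|$. Since $\|a_ja_j^*\|\le m\Gamma^2$, \eqref{eq:symdiff} gives $\|H'-H\|\le M^4\delta_s$.

Because $s\le q-2$ and $B=100q$, this implies $H'\succeq M^{-50}I/4$. Therefore
\[
\|H'^{-1}y-H^{-1}y\|\le\|H'^{-1}\|\,\|H-H'\|\,\|H^{-1}y\|\le4M^{54}\delta_s\|H^{-1}y\| .
\]
The corresponding unit vectors differ by at most $8M^{54}\delta_s$. Since $\|z_s\|\le M$, the vector appended to $w$ is within
\[
8M^{55}\delta_s+M^{-B}+1/d\le\delta_{s+1}
\]
of $z_s$. This proves the claim.

\medskip\noindent\textbf{Step 3: Many features survive.}
Let $w\in\cL$ be the list obtained at $s=t+1$. Since $\Gamma\sqrt m\,\delta_{t+1}\le1/2$,
\[
\cP(w/2)\subseteq\cP(z^{(t+1)})\subseteq\cP(2w).
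\]
The surviving top feature lies in $\cP(2w)$. So Lemma~\ref{lem:rung} gives
\[
|\cP(z^{(t+1)})|\ge d^{\,q-t-1-1/8}\ge d^{3/4}.
\]
Thus \eqref{eq:cond} applies at $s=t+1$, and $\cP_{t+1}$ contains at least half of these features. This proves \eqref{eq:claim}.

\medskip\noindent\textbf{Step 4: The error.}
If $\cP_r$ contains a top feature, then $|\cP_r|\ge d^{3/4}$ by \eqref{eq:claim}. By \eqref{eq:cond}, every $j\in\cP_r$ then satisfies
\[
\xi_j|\mathbf c_{r,j}|\le\Gamma^2\sqrt m\,\|\lambda_r\|\le2\Gamma^2mM^{50}d^{-3/4}=o(1).
\]
For $k\ge q$, the function $g_k=\chi_{S_k}$ is orthogonal to every feature except the $n$ features on $S_k$. Hence $\langle\hat f_r,g_k\rangle=o(1)$, whether or not a top feature survives.

The $g_k$ are orthonormal, with $\langle f,g_k\rangle=1/K$ and $\|f\|^2=1/K$. Bessel's inequality gives
\[
\|\hat f_r-f\|^2\ge\frac{K-q+1}{K^2}-o(1)=\Big(1-\frac{q-1}K-o(1)\Big)\|f\|^2 .\qedhere
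\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:hierarchy}}
\begin{proof}
Take the ladder function with $K\ge2q/\epsilon$. Choose $n$ so that $\mathrm{err}_n^2\le\epsilon\|f\|^2/2$ with probability at least $1-\epsilon/3$. Apply Theorem~\ref{thm:lower} with $\delta=\epsilon/3$. Its proof gives $\alpha\le1/100$, so Theorem~\ref{thm:upper} applies throughout the stated range of $m$.

For large $d$, both conclusions hold with probability at least $1-\epsilon$. The rule of Theorem~\ref{thm:upper} then has squared error at most $\epsilon\|f\|^2$ after $r_*\le q$ rounds. Every run with fewer than $q$ rounds has squared error at least $(1-\epsilon)\|f\|^2$. In particular, $r_*=q$.
\end{proof}

\end{document}
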